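\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CL}{\mathsf{CL}}
\newcommand{\MCL}{\mathsf{MCL}}
\newcommand{\SMCL}{\mathsf{MCL}^{\mathsf S}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\live}{\mathit{live}}
\newcommand{\two}{\mathbf 2}
\newcommand{\three}{\mathbf 3}
\newcommand{\I}{\mathbf I}
\newcommand{\sq}{\sqsubseteq}

\title{The cost of one-step simulations of\\ the minimal coalition logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Li and Ju obtained the Minimal Coalition Logic $\MCL$ by removing seriality, independence of agents, and determinism from the models of Coalition Logic $\CL$. They asked whether $\CL$ can simulate the absence of these properties. We answer the question for one-step translations, which replace each coalition operator by a fixed formula of modal depth at most one.
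First, $\CL$ with $m$ agents simulates the serial version of $\MCL$ with $n$ agents if and only if $m\ge n+1$. With one propositional constant, $n+1$ agents simulate $\MCL$ itself.
Second, constants can replace agents. If they divide the states into $c\ge2$ colors, a simulation requires $n\le m+c\log_23+1$. This bound is attained up to an absolute additive constant when $m$ is large in terms of $c$, and up to $3\log_2\log_2c+O(1)$ for every $m\ge2$.
Third, if the target models may be restricted to a subclass, the threshold for $m,c\ge 2$ becomes $m+2c+O(1)$.

\medskip
\noindent\textbf{Keywords:} Coalition logic, independence of agents, simulation, lower bounds, positivity
\end{abstract}

\section{Introduction}

\subsubsection*{Coalition Logic and Minimal Coalition Logic}

In Pauly's Coalition Logic $\CL$ \cite{P02}, the formula $[A]\phi$ says that the coalition $A$ can force $\phi$ in one round of a game. The games are serial, the agents choose independently, and their choices determine the outcome. Li and Ju \cite{LJ25} gave up all three assumptions and axiomatized the resulting logic $\MCL$.

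In Section 5.5 of their paper, they asked whether $\CL$ could do the work of $\MCL$ after all. For seriality, they suggested a constant marking terminal states, together with a restriction on models. For determinism, they suggested an extra agent. For independence, they found no natural method. Their discussion thus names three resources: agents, constants, and restrictions on models. We show that a simulation exists, and measure what each resource contributes to it.

\subsubsection*{Our work}

Let $\MCL_n$ be $\MCL$ with $n$ agents, and $\SMCL_n$ its serial version. Let $\CL_{m,c}$ be $\CL$ with $m$ agents and names for $c$ colors of states. Adding $k$ propositional constants amounts to taking $c=2^k$. A \emph{simulation} replaces every operator by a fixed formula of modal depth at most one, and preserves validity and invalidity. In a \emph{relative simulation}, validity in the target may be taken over any chosen class of pointed models. Throughout, $\log$ has base $2$. We prove the following.

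\begin{enumerate}
\item $\CL_{m,1}$ simulates $\SMCL_n$ exactly when $m\ge n+1$, and $\CL_{n+1,2}$ simulates $\MCL_n$. So one extra agent makes up for independence and determinism together (Theorem \ref{t:one}).

\item Let $m,c\ge2$. A simulation of $\MCL_n$ in $\CL_{m,c}$ requires
\[ n\le m+c\log3+1. \]
One exists if $n\le m+c\log3-47$ and $m$ is large in terms of $c$. For arbitrary $m\ge2$, one exists if $n\le m+c\log3-3\log\log c-K$, where $K$ is an absolute constant (Theorem \ref{t:main}).

\item Let $m,c\ge2$. A relative simulation requires $n\le m+2c-1$, and one exists if $n\le m+2c-4$ (Theorem \ref{t:rel}).
\end{enumerate}

In short, a color is worth $\log 3$ agents, and restricting the models raises its worth to two agents. The number $3$ has the following source. On each color, a goal can ask for $\bot$, $p$, $\neg p$ or $\top$. We show that when validity is taken over all models, only the three positive options count.

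\subsubsection*{Related work}

The closest work is the discussion in \cite{LJ25}. Since then, Li and Ju \cite{LJ26} have axiomatized the logics that keep some of the three assumptions. Chen, Ju and \AA gotnes \cite{CJA26} proved representation theorems for frames without independence. Wang and Dou \cite{WD26} studied the logics between $\MCL$ and $\CL$, ordered by inclusion over a fixed set of agents. We know of no earlier one-step simulation of $\MCL$ in $\CL$, and of no lower bound for such simulations.

Extra atoms have been used to translate logics of permission and of rational capability into alternating-time logic \cite{S24,LLM25}. Our games are built in the style of the representation theorems for effectivity functions \cite{MP82,P02,GJT13} and of the countermodels in \cite{LJ25,LJ26}. Lemma \ref{l:pos} is a one-step Lyndon property. Enqvist and Venema \cite{EV19} proved such properties for logics with disjunctive bases, and Dvorkin \cite{D26} obtained positivity for monotone logics from bisimulation products. We prove the version we need directly, also by a product construction. Section \ref{s:codes} borrows the blocks of the tribes function \cite{BL89} and Talagrand's random monotone DNFs \cite{T96}.

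\subsubsection*{Our reasons for considering one-step translations}

With nested modalities, a choice can be turned into an intermediate state, as in the simulations of non-normal modal logics by normal ones \cite{GH96,KW99}. One round of the source game then becomes several steps in the target. A one-step translation keeps a round a round, and both suggestions of Li and Ju are of this kind. Our lower bounds do not concern deeper translations.

\subsubsection*{Structure of the paper}

Section \ref{s:set} fixes the settings. Section \ref{s:sim} builds simulations from combinatorial codes. Section \ref{s:low} proves the lower bounds, and Section \ref{s:codes} supplies codes that nearly meet them. Section \ref{s:cost} derives the theorems, and Section \ref{s:fur} lists open questions.

\section{General settings of simulations}\label{s:set}

\subsection{Language, models, and semantics}

Let $\AG$ be a set of $n\ge1$ agents. Formulas are built from infinitely many atoms by $\top$, $\neg$, $\wedge$ and the operators $[A]$ for $A\subseteq\AG$.

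\begin{definition}[Models]
A \emph{general concurrent game model} consists of nonempty sets of states and of actions, a valuation, and a set of states $\out(s,\sigma)$ for every state $s$ and every action profile $\sigma$ of $\AG$. For a joint action $\sigma_A$ of $A$, let $\out(s,\sigma_A)$ be the union of the sets $\out(s,\sigma)$ with $\sigma\supseteq\sigma_A$. Call $\sigma_A$ \emph{available} at $s$ if this union is nonempty. The set of \emph{successors} of $s$ is $R_s=\out(s,\emptyset)$.

The model is \emph{serial} if no $R_s$ is empty. It is a \emph{concurrent game model} if, at every state, the available profiles form a nonempty Cartesian product and each has exactly one outcome.
\end{definition}

We say that $A$ \emph{can force} $X$ at $s$ if $\out(s,\sigma_A)\subseteq X$ for some available $\sigma_A$. The formula $[A]\phi$ holds at $s$ if $A$ can force the truth set of $\phi$. The definitions give the following.
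\begin{itemize}
\item[(P1)] If $A$ can force $X$, then $X\cap R_s\ne\emptyset$, and every superset of $A$ can force every superset of $X\cap R_s$. The empty coalition can force $X$ iff $\emptyset\ne R_s\subseteq X$.
\item[(P2)] In concurrent game models, if disjoint $A$ and $B$ can force $X$ and $Y$ respectively, then $A\cup B$ can force $X\cap Y$. Moreover, the grand coalition can force $X$ iff $X\cap R_s\neq\emptyset$.
\end{itemize}

$\MCL_n$ is the set of formulas valid in all general concurrent game models, and $\SMCL_n$ is the set of those valid in the serial ones. From now on, $L$ is one of these two logics.

\begin{fact}[\cite{LJ25,LJ26}]\label{f:ax}
$\MCL_n$ is axiomatized by the tautologies, the schemes
\[ [\emptyset](\phi\to\psi)\to([A]\phi\to[A]\psi),\qquad [A]\phi\to[B]\phi\ \ (A\subseteq B),\qquad \neg[A]\bot, \]
modus ponens, and the rule from $\phi$ to $[A]\psi\to[\emptyset]\phi$. Adding the axioms $[A]\top$ gives $\SMCL_n$.
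\end{fact}

\subsection{Colors and translations}

Let $N$ be a set of $m\ge1$ agents. A \emph{colored model} is a concurrent game model for $N$ in which every state has exactly one of the colors $1,\dots,c$. The language gets a constant $\kappa_\gamma$ for each color $\gamma$, true at the states of that color. $\CL_{m,c}$ is the logic of all colored models. Thus $\CL_{m,1}$ is just $\CL$.

\begin{definition}[Simulations]
A \emph{one-step translation} $\tau$ is given by target formulas $\theta_A(p)$, for $A\subseteq\AG$, of modal depth at most one and with no atom other than $p$. They may contain color constants. The translation fixes atoms, commutes with the Boolean connectives, and satisfies $\tau([A]\phi)=\theta_A(\tau\phi)$.

It is a \emph{relative simulation} of $L$ in $\CL_{m,c}$ if there is a class $\mathcal K$ of pointed colored models such that, for all $\phi$,
\[ \phi\in L\iff \tau\phi\text{ is true throughout }\mathcal K. \]
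It is a \emph{simulation} if this holds for the class of all pointed colored models.
\end{definition}

In both cases, formulas satisfiable in the models of $L$ have satisfiable translations.

\begin{definition}[Patterns]
A \emph{pattern} is a tuple $\alpha\in\{\bot,p,\neg p,\top\}^c$. It stands for the formula $\alpha(p)=\bigvee_\gamma(\kappa_\gamma\wedge\alpha_\gamma)$. It is \emph{positive} if no entry is $\neg p$. Patterns are ordered entrywise by implication.
\end{definition}

Every formula without modalities in $p$ and the color constants is equivalent to a pattern.

\subsection{Posets}

Let $\two$ and $\three$ be the chains with two and three elements, and $\I_t$ the antichain with $t$ elements. Products are ordered coordinatewise. The coalitions of $\AG$ form $\two^n$, the patterns form $\two^{2c}$, and the positive patterns form $\three^c$.

For finite posets, write $P\sq Q$ if there is a map $f:P\to Q$ such that $f(x)\le f(y)$ implies $x\le y$. Such a map is injective, but it need not be monotone. The relation $\sq$ is transitive and respects products and disjoint sums.

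\begin{fact}\label{f:po}
\begin{enumerate}
\item If $P$ is partitioned into subposets $P_i$, then $P\sq\bigsqcup_iP_i$.
\item If $P$ is contained in the image of a monotone map on $Q$, then $P\sq Q$.
\item If $|P|\le|Q|$, and $P$ is a chain or $Q$ is an antichain, then $P\sq Q$.
\item If $P_\ell\sq\two^{k-2\ell-2}$ for $\ell=0,\dots,t$, then $\bigsqcup_\ell P_\ell\sq\two^k$.
\end{enumerate}
\end{fact}

\begin{proof}
For (1), use the identity. For (2), choose preimages. For (3), follow a linear extension of $Q$ in the first case, and take any injection in the second. For (4), prefix the images of $P_\ell$ with the word $(01)^\ell10$. Words with different prefixes are incomparable.
\end{proof}

\subsection{Games built from offers}

By a \emph{game} we mean the actions and outcomes at one state. Games at different states can be put into one model by making foreign actions unavailable. Outcome states with no specified game loop to themselves.

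Fix a nonempty finite set of agents and a nonempty set $O$. An \emph{offer} is a pair $(C,Z)$, where $C$ is a nonempty coalition and $\emptyset\ne Z\subseteq O$. It lies \emph{within} $B$ if $C\subseteq B$. A family of offers is \emph{compatible} if distinct members have disjoint coalitions. Its \emph{meet} is the intersection of its sets $Z$, which is $O$ for the empty family.

\begin{lemma}[Realization]\label{l:real}
Let a set of offers be given.
\begin{enumerate}
\item There is a game with successor set $O$ in which $B$ can force $X$ iff $O\subseteq X$, or $Z\subseteq X$ for some offer $(C,Z)$ within $B$.
\item Suppose all compatible families have nonempty meets. Then there is a concurrent game with successor set $O$ in which a coalition $B$, other than the grand coalition, can force $X$ iff $X$ includes the meet of a compatible family within $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
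Each agent names an offer or passes. An offer $(C,Z)$ is \emph{active} if all members of $C$ name it. The active offers form a compatible family.

(1) A profile has outcome set $O$ if no offer is active, $Z$ if only $(C,Z)$ is active, and $\emptyset$ otherwise. The agents outside $B$ may all pass. Hence a joint action of $B$ has outcome set $O$, $Z$ or $\emptyset$, according as it activates no offer, only $(C,Z)$, or several offers within $B$. Also, $B$ can activate none, or any single one, of the offers within $B$.

(2) Identify the agents with the residues modulo their number. Each agent also names an element of $O$ and a residue. The sum of the residues selects an agent. Her element is the outcome if it lies in the meet of the active offers. Otherwise, the outcome is a fixed element of that meet.

Suppose $\sigma_B$ activates the family $\mathcal F$ within $B$. Then all its outcomes lie in the meet of $\mathcal F$. Every element of this meet occurs, since the outsiders can pass, select one of themselves, and name that element. Finally, $B$ can activate exactly any given compatible family within $B$.
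\end{proof}

\section{Simulations from codes}\label{s:sim}

Independence constrains only disjoint coalitions, and determinism gives special power only to the grand coalition. So we use target coalitions that all overlap, and none of which is $N$.

\begin{definition}[Codes]
A \emph{code} assigns to every nonempty $A\subseteq\AG$ a coalition $C_A\subseteq N$ and a pattern $\alpha^A$ such that, for all nonempty $A$ and $B$:
\begin{itemize}
\item[(C1)] $C_A\ne N$ and $C_A\cap C_B\ne\emptyset$;
\item[(C2)] $\alpha^A_1=p$;
\item[(C3)] if $C_A\subseteq C_B$ and $\alpha^A\le\alpha^B$, then $A\subseteq B$.
\end{itemize}
The code is \emph{positive} if all its patterns are.
\end{definition}

\begin{lemma}[Simulation]\label{l:sim}
Assume $L=\SMCL_n$ or $c\ge2$. Every code yields a relative simulation of $L$ in $\CL_{m,c}$. Every positive code yields a simulation.
\end{lemma}

\begin{proof}
Let $\live$ be $\top$ if $L=\SMCL_n$, and $\neg[\emptyset]\kappa_1$ otherwise. Put
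\[ \theta_A(p)=\live\wedge\neg[\emptyset]\neg p\wedge\Big([\emptyset]p\vee\bigvee_{\emptyset\ne B\subseteq A}[C_B]\alpha^B(p)\Big). \]

\textbf{Step 1: transforming models.}
Let $M$ be a general concurrent game model, serial if $L=\SMCL_n$. The states of $M^*$ are the pairs $(s,\gamma)$ of a state of $M$ and a color. Such a pair has color $\gamma$ and the atoms of $s$.

If $R_s=\emptyset$, the only successor of $(s,\gamma)$ is $(s,1)$. Otherwise, let $O=R_s\times\{1,\dots,c\}$. For $Y\subseteq R_s$, let $\alpha[Y]$ be the set of $(t,\delta)\in O$ such that $\alpha_\delta$ is true when $p$ is read as $t\in Y$. Make the offer $(C_A,\alpha^A[Y])$ whenever $A\neq\emptyset$ can force $Y\subseteq R_s$ at $s$. These sets are nonempty by (P1) and (C2). By (C1), compatible families have at most one member. Place the game of Lemma \ref{l:real}(2) at $(s,\gamma)$.

\textbf{Step 2: $\phi$ holds at $s$ iff $\tau\phi$ holds at $(s,\gamma)$.}
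We use induction, where only the case $[A]\phi$ needs an argument. If $R_s=\emptyset$, then $[A]\phi$ and $\live$ are both false. Otherwise $\live$ is true. Let $X$ be the set of successors of $s$ satisfying $\phi$. If $X=\emptyset$, both sides are false, and if $X=R_s$, both are true.

In the remaining case, the induction hypothesis shows that $\tau([A]\phi)$ holds iff $C_B$ can force $\alpha^B[X]$ for some nonempty $B\subseteq A$. If $A$ can force $X$, then $A\ne\emptyset$, and we can take $B=A$.

Conversely, take such a $B$. By (C2), $\alpha^B[X]\ne O$. As $C_B\ne N$, some nonempty $D$ can force some $Y\subseteq R_s$ with $C_D\subseteq C_B$ and $\alpha^D[Y]\subseteq\alpha^B[X]$. Looking at color $1$, we get $Y\subseteq X$. Choose $t\in Y$ and $t'\in R_s\setminus X$. Then $t$ belongs to both $Y$ and $X$, and $t'$ to neither. The inclusion at $(t,\delta)$ and $(t',\delta)$ shows that $\alpha^D_\delta$ implies $\alpha^B_\delta$ for both values of $p$. By (C3), $D\subseteq B\subseteq A$. So $A$ can force $X$, by (P1).

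Hence $\tau$ is a relative simulation, with $\mathcal K$ the class of all pointed models $M^*$.

\textbf{Step 3: for positive codes, $\tau$ preserves validity.}
We check the system of Fact \ref{f:ax} in an arbitrary colored model. Tautologies and modus ponens are clear.

The formula $\theta_\emptyset(\phi\to\psi)$ implies that all successors satisfy $\phi\to\psi$. They then satisfy $\alpha(\phi)\to\alpha(\psi)$ for every positive $\alpha$. Hence $\theta_A(\phi)\to\theta_A(\psi)$ holds. Enlarging $A$ only adds disjuncts to $\theta_A$. The second conjunct of $\theta_A(\bot)$ is false. If $\phi$ is valid, then $\theta_\emptyset(\phi)$ is equivalent to $\live$, which follows from $\theta_A(\psi)$. Finally, $\theta_A(\top)$ is valid when $\live=\top$.
\end{proof}

\begin{example}[An arbiter]\label{e:arb}
Let $N=\AG\cup\{e\}$ for a new agent $e$, and let all patterns be $(p,\dots,p)$. Put $C_A=A\cup\{e\}$ for $A\ne\AG$, and $C_\AG=\AG$. Conditions (C1) and (C2) are clear, and (C3) holds because $C_A\cap\AG=A$.

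For $\SMCL_n$ with $n\ge2$, the translation simplifies as follows. The operator $[\emptyset]$ is unchanged. For a nonempty proper coalition, $[A]$ becomes $[A\cup\{e\}]$. The formula $[\AG]p$ becomes ``some $n$ of the $n+1$ agents can force $p$''.

Consider the two agents with one chair from \cite{LJ25}. Each can sit with the help of the arbiter. They need the same helper, so $\CL$ does not conclude that they can sit together.
\end{example}

\begin{fact}\label{f:code}
Let $m\ge2$. If $\two^n\sq\two^{m-2}\times\three^{c-1}$, there is a positive code. If $n\le m+2c-4$, there is a code.
\end{fact}

\begin{proof}
Fix distinct $e,e'\in N$. Consider the pairs $(C,\alpha)$ with $e\in C$, $e'\notin C$ and $\alpha_1=p$. They satisfy (C1) and (C2), and form $\two^{m+2c-4}$. Those with $\alpha$ positive form $\two^{m-2}\times\three^{c-1}$. A map witnessing $\sq$ gives (C3).
\end{proof}

\section{Lower bounds}\label{s:low}

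\subsection{Our approach}

An arbitrary translation may use negations, disjoint coalitions, and the color of the current state, so it need not come from a code. We first count what it can express, which bounds relative simulations. For simulations, every $\theta_A$ must also be monotone. We show that a monotone formula only notices differences that a single positive test notices. We then find a different test for every coalition.

\subsection{Counting lemma}

\begin{lemma}[Counting]\label{l:count}
Suppose $L$ has a relative simulation in $\CL_{m,c}$. Then:
\begin{enumerate}
\item $m\ge2$;
\item $n\le m+2c-1$;
\item if $c=1$, then $L=\SMCL_n$ and $m\ge n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix finitely many atoms. The \emph{type} of a pointed model is the set of formulas of depth at most one, in these atoms, that are true there. There are finitely many types, and each is defined by one such formula. Take defining formulas for the types of $L$. The translation of each holds at some member of $\mathcal K$, and no two hold at the same member. The translations have depth at most one and contain no new atoms. So the target has at least as many types as $L$.

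(1) Let $v\ge2$ be the number of valuations of the atoms. With one agent, a target type is determined by the valuation and color of the current state and the set of such pairs at its successors. So there are at most $cv2^{cv}$ target types. In the source, apply Lemma \ref{l:real}(1) to the set of valuations, with offers $(\AG,Y)$ for $Y$ in any family of sets of size $v/2$. This gives $2^{\binom v{v/2}}$ types, which is too many for large $v$.

(2) Use one atom $p$. Let $D_k\ge2^k$ be the number of upsets of $\two^k$. A target type is determined by the current color, the current value of $p$, and the upset of pairs $(B,\alpha)$ for which $[B]\alpha(p)$ holds. So there are at most $2cD_{m+2c}$ target types.

In the source, take two successors $t,t'$, with $p$ true at $t$ and false at $t'$. Let $U,V$ be upsets of coalitions that omit $\emptyset$. Make the offers $(A,\{t\})$ for $A\in U$ and $(A,\{t'\})$ for $A\in V$. Lemma \ref{l:real}(1) gives $2(D_n-1)^2$ types. If $n\ge m+2c$, then $D_n\ge c+2$, and $(D_n-1)^2>cD_n\ge cD_{m+2c}$. This is a contradiction.

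(3) When $c=1$, the atom-free formula $\tau([\emptyset]\top)$ has the same value in all pointed models. So $L\ne\MCL_n$. Suppose $m\le n$, and use one atom. Adding $n-m$ agents with one action each injects the target types into the types of $L$. All types in the image contain $[\AG]p\vee[\AG]\neg p$. This formula fails in the game from (2) with $U=V=\emptyset$. So the target has too few types.
\end{proof}

\paragraph{Remarks}
For $n\ge2$, the lack of independence alone already costs an agent. The types in the image in (3) also contain $\neg([\{a\}]p\wedge[\{b\}]\neg p)$ for $a\ne b$. This formula fails in a serial deterministic game whose only available profiles are ``all play $0$'' and ``all play $1$''. So, for $c=1$, the bound $m\ge n+1$ also holds for the logic of serial deterministic models.

\subsection{Positivity lemma}

\begin{definition}[Tests]
For $B\subseteq N$ and a positive pattern $\alpha$, the \emph{tests} with indices $(0,B,\alpha)$ and $(1,B,\alpha)$ are, respectively,
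\[ [B]\alpha(p)\qquad\text{and}\qquad\neg[N\setminus B]\neg\alpha(p). \]
\end{definition}

The indices form $\two^{m+1}\times\three^c$. Every test is monotone in $p$. By (P1) and (P2), every test implies all tests with larger indices.

\begin{lemma}[Positivity]\label{l:pos}
Let $\theta(p)$ have depth at most one and no atom other than $p$. Assume $\theta(p_1\wedge p_2)\to\theta(p_2)$ belongs to $\CL_{m,c}$. Let $s$ be a state of a colored model at which $\phi$ and $\psi$ are false, $\theta(\phi)$ is true, and $\theta(\psi)$ is false. Then $q(\phi)$ is true and $q(\psi)$ is false at $s$ for some test $q$.
\end{lemma}

\begin{proof}
Suppose there is no such test. We reproduce $\phi$ and $\psi$ by atoms $p_1$ and $p_2$ in a model where $p_1$ implies $p_2$ everywhere.

\textbf{Step 1: describing the powers at $s$.}
Order $\Omega=\{1,\dots,c\}\times\{0,1\}$ by $(\gamma,0)<(\gamma,1)$, with different colors incomparable. Map each state to its color and the truth value of $\phi$. Let $R$ be the image of $R_s$. Let $E(B)$ consist of the sets $Z\subseteq\Omega$ whose preimage $B$ can force at $s$. Define $R'$ and $E'$ in the same way from $\psi$. Both $E$ and $E'$ inherit (P1) and (P2).

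The upsets of $\Omega$ correspond to the positive patterns. So our supposition, applied to the two kinds of tests, says:
\[ \text{every upset in $E(B)$ is in $E'(B)$, and every downset in $E'(B)$ is in $E(B)$.}\tag{$*$} \]

\textbf{Step 2: building a game.}
Let $O=\{(\omega,\omega')\in R\times R':\omega\le\omega'\}$, with projections $\pi$ and $\pi'$. For $C\ne\emptyset$, take as offers all pairs $(C,\pi^{-1}Z)$ with $Z\in E(C)$, and all pairs $(C,\pi'^{-1}Z')$ with $Z'\in E'(C)$. Nonemptiness is checked below.

By (P1) and (P2), the meet of a compatible family within $B$ has the form
\[ W=\pi^{-1}Z\cap\pi'^{-1}Z',\qquad R\supseteq Z\in E(C),\qquad R'\supseteq Z'\in E'(C'), \]
where $C$ and $C'$ are disjoint, possibly empty, subsets of $B$. Write $\uparrow$ and $\downarrow$ for upward and downward closure. Then
\[ \pi W=Z\cap{\downarrow}Z',\qquad \pi'W={\uparrow}Z\cap Z'. \]
By $(*)$, ${\downarrow}Z'\in E(C')$ and ${\uparrow}Z\in E'(C)$. Hence, by (P2) and (P1),
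\[ \pi W\in E(B)\qquad\text{and}\qquad\pi'W\in E'(B).\tag{$**$} \]
In particular, $W\ne\emptyset$. This covers $O$ and the sets of single offers. The empty family, with $B=\emptyset$, also gives $\pi O=R$ and $\pi'O=R'$. Take the game of Lemma \ref{l:real}(2).

\textbf{Step 3: comparing powers.}
We claim that $B$ can force $\pi^{-1}Z$ in this game iff $Z\in E(B)$. For $B=\emptyset$, both sides say $R\subseteq Z$. For $B=N$, both say $R\cap Z\neq\emptyset$. For any other $B$, the forward direction follows from $(**)$, and the backward direction from the offer $(B,\pi^{-1}Z)$. The same holds for $\pi'$ and $E'$.

Put this game at a new state $s^*$, which has the color of $s$ and falsifies $p_1$ and $p_2$. Give $((\gamma,i),(\gamma,j))\in O$ the color $\gamma$, and let $p_1$ and $p_2$ have the values $i$ and $j$ there. The formula $\theta$ is equivalent to a Boolean combination of $p$, color constants, and formulas $[B]\alpha(p)$. By the claim, $\theta(p_1)$ is true and $\theta(p_2)$ is false at $s^*$. But $p_1$ and $p_1\wedge p_2$ agree at all states of this model. This contradicts the assumption on $\theta$.
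\end{proof}

\subsection{A test for every coalition}

\begin{lemma}\label{l:low}
If $L$ has a simulation in $\CL_{m,c}$, then $\two^n\sq\two^{m+1}\times\three^c$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ range over the nonempty coalitions of $\AG$. Take distinct atoms $p_A$, and put
\[ \psi_B=\bigvee_{A\not\subseteq B}p_A,\qquad \chi=\bigwedge_A\big(\neg p_A\wedge[A]p_A\wedge\neg[A]\psi_A\big). \]
Apply Lemma \ref{l:real}(1) to successors $t_A$ and offers $(A,\{t_A\})$, with $p_A$ true only at $t_A$. The result is a serial model of $\chi$. So $\tau\chi$ holds at some state $s$ of a colored model.

Since $[A](p_1\wedge p_2)\to[A]p_2$ belongs to $L$, Lemma \ref{l:pos} applies to $\theta_A$, $p_A$ and $\psi_A$. It gives a test $q_A$ with $q_A(p_A)$ true and $q_A(\psi_A)$ false at $s$. Let $f(A)$ be its index.

Suppose $f(A)\le f(B)$. Then $q_B(p_A)$ holds at $s$. If $A\not\subseteq B$, then $p_A$ implies $\psi_B$, so $q_B(\psi_B)$ holds at $s$, a contradiction. Hence $A\subseteq B$.

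The least index belongs to the test $[\emptyset]\bot$, so it is not any $f(A)$. Assign it to the empty coalition.
\end{proof}

\section{Positive codes of nearly maximal size}\label{s:codes}

Fact \ref{f:code} and Lemma \ref{l:low} lead to the same question: for which $n$ does $\two^n\sq\two^j\times\three^d$ hold? We show that cardinality is almost the only obstacle.

\subsection{Many agents}

\begin{lemma}[Antichains]\label{l:anti}
For every $b\ge1$ and all sufficiently large $k$, we have $\I_{2^b}\times\two^k\sq\two^{b+42+k}$.
\end{lemma}

\begin{proof}
Let $\lambda(b)$ be the least $j\ge0$ such that $\I_{2^b}\times\two^k\sq\two^{b+j+k}$ for some $k$, and hence for all larger $k$. Some level of $\two^{b+j}$ has at least $2^{b+j}/(b+j+1)$ elements. Taking $j=\lceil\log b\rceil+2$, we get
\begin{equation}\label{e:triv}
\lambda(b)\le\log b+3.
\end{equation}

\textbf{Step 1: a recursion.}
Let $t=2^b$, and let $V$ be $\two^b$ without its top. View $\two^{br}$ as $r$ blocks of length $b$. Let $W(r,\ell)$ consist of the points with exactly $\ell$ blocks equal to the top. Two such points are incomparable if their top blocks are in different places. Thus
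\[ W(r,\ell)\cong\I_{\binom r\ell}\times V^{r-\ell}. \]
The posets $P_\ell=\I_t\times W(t,\ell)$, for $0\le\ell\le t$, partition $\I_t\times\two^{bt}$. We bound each in two ways.

First, $t\binom t\ell\le(\ell+1)\binom{t+1}{\ell+1}$. Hence
\[ P_\ell\sq\I_{\ell+1}\times W(t+1,\ell+1)\sq\two^{b(t+1)+\ell+1}. \]
Second, put $b_\ell=(\ell+1)b-\lfloor\log\ell!\rfloor$. Then $t\binom t\ell\le2^{b_\ell}$, and in particular $b_\ell\ge1$. For large $k$,
\[ P_\ell\times\two^k\sq\I_{2^{b_\ell}}\times\two^{b(t-\ell)+k}\sq\two^{b(t+1)+k+\lambda(b_\ell)-\lfloor\log\ell!\rfloor}. \]
By Fact \ref{f:po}(1) and (4),
\[ \lambda(b)\le\max_{0\le\ell\le t}\Big(2\ell+2+\min\big\{\ell+1,\ \lambda(b_\ell)-\lfloor\log\ell!\rfloor\big\}\Big). \]

\textbf{Step 2: solving it.}
Suppose $\lambda(b)>42$. The terms with $\ell\le13$ are at most $42$, so the maximum is attained at some $\ell\ge14$. For such $\ell$,
\[ \lfloor\log\ell!\rfloor-2\ell-2\ge\log(\ell+1)+1. \]
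Indeed, this holds at $14$ because $14!>2^{36}$, and afterwards the left side grows by at least $1$ per step. Hence $\lambda(b_\ell)\ge\lambda(b)+\log(\ell+1)+1$. As $b_\ell\le(\ell+1)b$, we obtain
\[ \lambda(b_\ell)>42\qquad\text{and}\qquad\lambda(b_\ell)-\log b_\ell\ge\lambda(b)-\log b+1. \]
Repeating this argument from $b_\ell$ eventually contradicts \eqref{e:triv}.
\end{proof}

\begin{lemma}\label{l:many}
Let $Q$ be a finite poset and $h=\lfloor\log|Q|\rfloor$. Then $\two^{j+h-43}\sq\two^j\times Q$ for all sufficiently large $j$.
\end{lemma}

\begin{proof}
Let $r=4^h$. By the theorems of Sperner and Dilworth, $\two^r$ splits into $\binom r{\lfloor r/2\rfloor}\le2^r/\sqrt r=2^{r-h}$ chains. Cutting them gives at most $2^{r-h+1}$ chains with at most $2^h$ elements each. By Fact \ref{f:po}(1) and (3), $\two^r\sq\I_{2^{r-h+1}}\times Q$. By Lemma \ref{l:anti}, $\two^{r+k}\sq\two^{r+k-h+43}\times Q$ for all large $k$.
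\end{proof}

\subsection{Few agents}

The preceding argument needs a large spare cube. Without one, we lose only a doubly logarithmic term.

\begin{lemma}\label{l:few}
If $k$ is sufficiently large and $n\le k\log3-3\log\log k-3$, then $\two^n\sq\three^k$.
\end{lemma}

\begin{proof}
Let $d'$ be least with $3^{d'}\ge(\log k)^3$, and let $d=k-d'$. It suffices to treat $n=\lfloor d\log3\rfloor$. Note that $d\le n\le 2d$. We cover most of $\two^n$ by a few random monotone images of $\three^d$.

\textbf{Step 1: a random monotone map.}
Identify $x\in\{0,1,2\}^d$ with the subset $\{(i,j):1\le j\le x_i\}$ of a ground set with $2d$ elements. The order becomes inclusion. Let $w=\lceil H\ln d\rceil$, where the absolute constant $H\ge1$ is chosen in Step 3. Put $u(x)=(|x|/d)^w$.

Select each $w$-tuple of ground elements independently, with probability $1-2^{-1/d^w}$. Let $g(x)=1$ if some selected tuple has all its entries in $x$, and $g(x)=0$ otherwise. Then $g$ is monotone, and
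\begin{equation}\label{e:pr}
\Pr[g(x)=0]=2^{-u(x)},\qquad \Pr[g(x)=g(x')=0]=2^{-u(x)-u(x')+u(x\cap x')}.
\end{equation}
Let $G:\three^d\to\two^n$ consist of $n$ independent copies of $g$.

Call $y\in\two^n$ \emph{balanced} if its fraction $\zeta$ of zeros satisfies $|\zeta-\frac12|\le\sqrt{(\ln d)/d}$. By Hoeffding's inequality, at most a fraction $2/d^2$ of the points are unbalanced. Fix a balanced $y$. We show that it lies in the image of $G$ with probability $\Omega(1/w)$. All estimates are uniform in $y$.

\textbf{Step 2: the first moment.}
Put $h=d\,(\log(1/\zeta))^{1/w}$. Then $h=d+O(\sqrt{d\ln d}/w)=d+o(\sqrt d)$. Let
\[ S=\big\{x:\big||x|-h\big|\le\sqrt d/w\big\},\qquad T=|\{x\in S:G(x)=y\}|. \]
By the local central limit theorem, every level of $\three^d$ within $\sqrt d$ of the middle has $\Omega(3^d/\sqrt d)$ points. Hence $|S|=\Omega(3^d/w)$.

For $x\in S$, we have $u(x)=\log(1/\zeta)+O(d^{-1/2})$. So $u(x)\in[\frac12,2]$, and $z=\Pr[g(x)=0]$ equals $\zeta+O(d^{-1/2})$. Now $\Pr[G(x)=y]=e^{nF(z)}$, where $F(z)=\zeta\ln z+(1-\zeta)\ln(1-z)$. We have $F(\zeta)\ge-\ln2$ and $F'(\zeta)=0$, and $F''$ is bounded near $\frac12$. Therefore $\Pr[G(x)=y]=\Omega(2^{-n})$, and $\mathbb ET=\Omega(1/w)$.

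\textbf{Step 3: the second moment.}
For distinct $x,x'\in S$, let $r=\max\{|x\setminus x'|,|x'\setminus x|\}$. Suppose $r=|x'\setminus x|$. Then
\begin{equation}\label{e:cap}
u(x\cap x')=u(x')(1-r/|x'|)^w\le u(x')\,e^{-rw/(2d)}.
\end{equation}
By \eqref{e:pr}, there is an absolute constant $a\in(0,1)$, independent of $H$, with
\[ \Pr[g(x)=0,\ g(x')=1]=2^{-u(x)}\big(1-2^{u(x\cap x')-u(x')}\big)\ge a\min\{1,rw/d\}. \]
If $r=|x\setminus x'|$, the same estimates hold with $x$ and $x'$ exchanged. The point $y$ has at least $d/3$ zeros and at least $d/3$ ones. So, in both cases,
\begin{equation}\label{e:near}
\Pr[G(x')=y\mid G(x)=y]\le e^{-(a/3)\min\{d,rw\}}.
\end{equation}
Choose $\varepsilon\in(0,1)$ with $2\varepsilon\ln(2e/\varepsilon)\le a/6$, and let $H=\max\{18/a,2/\varepsilon\}$.

\emph{Pairs with $r\le\varepsilon d$.} For given $x$ and $r$, there are at most $(2ed/r)^{2r}$ choices of $x'$. This number is at most $e^{ad/6}$ by the choice of $\varepsilon$, and at most $e^{arw/6}$ by the choice of $H$. So, for fixed $x$, the probabilities \eqref{e:near} sum to at most $de^{-aw/6}\le1$ over these $x'$. Together with the diagonal, such pairs contribute at most $2\,\mathbb ET$ to $\mathbb E[T^2]$.

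\emph{Pairs with $r>\varepsilon d$.} By \eqref{e:cap}, $u(x\cap x')\le2/d$. By \eqref{e:pr}, $g(x)$ and $g(x')$ have covariance $O(1/d)$. Their means are close to $\frac12$. Hence
\[ \Pr[G(x)=G(x')=y]\le(1+O(1/d))^n\Pr[G(x)=y]\Pr[G(x')=y]. \]
Such pairs contribute $O((\mathbb ET)^2)$.

It follows that $\Pr[T>0]\ge(\mathbb ET)^2/\mathbb E[T^2]=\Omega(1/w)$.

\textbf{Step 4: covering the whole cube.}
For a suitable $t=O(\log^2d)$, a balanced point is missed by $t$ independent copies of $G$ with probability at most $1/d^2$. So some $t$ monotone maps together miss at most $3\cdot2^n/d^2\le3^d/(2d+1)$ points. The largest level of $\three^d$ is an antichain with at least that many elements. By Fact \ref{f:po}(1)--(3), $\two^n\sq\I_{t+1}\times\three^d$.

Finally, $3^{d'}/(2d'+1)\ge t+1$ for large $k$. Thus $\I_{t+1}\sq\three^{d'}$, and $\two^n\sq\three^k$.
\end{proof}

\section{The cost of simulating $\MCL$}\label{s:cost}

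\begin{theorem}[One extra agent]\label{t:one}
$\SMCL_n$ has a simulation in $\CL_{m,1}$ iff it has a relative simulation there, iff $m\ge n+1$. The logic $\MCL_n$ has a simulation in $\CL_{n+1,2}$, and no relative simulation in any $\CL_{m,1}$.
\end{theorem}

\begin{proof}
The positive code of Example \ref{e:arb} remains a code when unused agents are added to $N$. Apply Lemma \ref{l:sim} and Lemma \ref{l:count}(3).
\end{proof}

\begin{theorem}[Agents and colors in simulations]\label{t:main}
There are an absolute constant $K$ and a function $m_0$ such that the following hold for all $m,c\ge2$ and $L\in\{\MCL_n,\SMCL_n\}$.
\begin{enumerate}
\item If $L$ has a simulation in $\CL_{m,c}$, then $n\le m+c\log3+1$.
\item It has one if $m\ge m_0(c)$ and $n\le m+c\log3-47$.
\item It has one if $n\le m+c\log3-3\log\log c-K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma \ref{l:low}, $2^n\le2^{m+1}3^c$.

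For (2) and (3), it suffices to show $\two^n\sq\two^{m-2}\times\three^{c-1}$, by Fact \ref{f:code} and Lemma \ref{l:sim}.

(2) As $n$ is an integer, the assumption gives $n\le(m-2)+\lfloor(c-1)\log3\rfloor-43$. Apply Lemma \ref{l:many} to $Q=\three^{c-1}$.

(3) For large $c$, apply Lemma \ref{l:few} with $k=c-1$, and multiply by $\two^{m-2}$. For the finitely many other values of $c$, take $K$ so large that the assumption implies $n\le m-2$.
\end{proof}

\begin{corollary}[Two agents]
No number of colors lets one agent simulate $\MCL_n$, even relatively. With two agents, the least number of colors needed for a simulation is $n/\log3+O(\log\log n)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Use Lemma \ref{l:count}(1), and Theorem \ref{t:main}(1) and (3) with $m=2$.
\end{proof}

\begin{theorem}[Agents and colors in relative simulations]\label{t:rel}
Let $m,c\ge2$ and $L\in\{\MCL_n,\SMCL_n\}$. Then $L$ has a relative simulation in $\CL_{m,c}$ if $n\le m+2c-4$, and none if $n\ge m+2c$.
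\end{theorem}

\begin{proof}
Use Fact \ref{f:code} with Lemma \ref{l:sim}, and Lemma \ref{l:count}(2).
\end{proof}

\paragraph{Remarks}
Li and Ju observed that their restriction on models changes the target logic. Theorem \ref{t:one} shows that no restriction is needed. Theorems \ref{t:main} and \ref{t:rel} show how much one can gain: with two agents, it lowers the number of colors from about $0.63\,n$ to about $n/2$, and no further.

\section{Further work}\label{s:fur}

Three questions remain.

The first concerns the error terms in Theorem \ref{t:main}. We have not optimized the constant $47$ or estimated $m_0$. We do not know whether the term $\log\log c$ is necessary when $m$ is small.

The second concerns length. The formulas $\theta_A$ in Lemma \ref{l:sim} can be exponentially long in $n$, and Lemma \ref{l:few} is not constructive. It would be useful to reach the same bounds with explicit formulas of polynomial length.

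The third is to find the corresponding thresholds for other pairs among the eight logics of \cite{LJ26}, in particular when the source keeps independence and the target does not.

\end{document}
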